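\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\Tm}{T_{\min}}
\newcommand{\Zd}{Z^{\mathrm d}}
\newcommand{\jp}{\mathrm j}

\title{\bfseries Causal Optimal Control of Linear Hermitian Matrix-Valued Impulsive Systems with Unknown Jump Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

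\begin{document}
\maketitle

\begin{abstract}
Briat recently characterized the infinite-horizon optimal cost of a linear Hermitian matrix-valued impulsive system whose jump sequence is known in advance. We extend this theorem to causal policies, when the sequence is only known to lie in a given family. We assume bounded cone-preserving data, positive semidefinite weights, and Riccati gains that exist and are bounded on bounded sets. The optimal worst-case cost is then uniformly bounded if and only if the Riccati equation leaves invariant a bounded family of convex sets of matrices that depends only on past jumps. The cost is the support function of the least such family, and it is attained.

Under a minimum dwell-time, with timer-dependent data that become constant once this time has elapsed, the family reduces to one set. We characterize the policies that are optimal after every history, which answers an open question of Briat. If the state cost is also coercive, the optimal cost is the infimum of an explicit hierarchy of differential linear matrix inequalities, even without the assumption on the gains. Two examples show that convexity is needed and that one matrix cannot replace the set.
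\end{abstract}

\section{Introduction}

The second moments of linear deterministic, stochastic and switched systems obey linear equations that preserve positive semidefiniteness. Taking the moment matrix as the state makes quadratic costs linear and allows these systems to be treated together \cite{Briat22,Bamieh,Pates}. For impulsive systems of this kind with time-varying data, Briat \cite[Thms.~3.11 and 3.12]{Briat26} expresses the infinite-horizon optimal cost through the unique bounded solution of an impulsive generalized Riccati equation (I-GRE), under stabilizability, coercivity and boundedness assumptions. This equation runs backward, so the optimal gain depends on all future jump times.

Often only a minimum dwell-time (MDT) or a range dwell-time (RDT) is known. Quadratic Lyapunov functions then give sufficient conditions for stability and stabilization \cite{GC,Briat13}, and exact conditions are known for stability without inputs \cite{Wirth,Chesi}. For optimal control, \cite[Thms.~3.17, 3.19 and 3.22]{Briat26} give an exact causal condition for periodic jumps and sufficient conditions for MDT and RDT. Necessary causal conditions for MDT, and the extension to mode-dependent dynamics, are posed as open problems in \cite[Sec.~7]{Briat26}.

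The closest synthesis results concern switched systems. In discrete time with finitely many modes, path-dependent linear matrix inequalities (LMIs) are exact for uniform stabilization and output regulation \cite{LD,LK}. Stabilizability under arbitrary switching is studied in \cite{BMS,ADG}, and path-complete bounds on worst-case value functions in \cite{Ninite1,Ninite2}. Minimax control of finitely many models is solved by a weighted Riccati equation in \cite{BP,Miranda}. To our knowledge, no exact characterization of the causal optimal cost is available when the uncertainty is a sequence of continuous dwell-times.

We give such a characterization, under the positivity assumption (A1) and the gain assumption (A2) of Section~\ref{sec:prelim}. Theorem~\ref{th:main} treats an arbitrary family of jump and mode sequences, with the Riccati solution replaced by a family of convex sets. For a single sequence it gives back the infinite-horizon characterization of \cite{Briat26}. Theorems~\ref{th:MDT} and~\ref{th:RDT} give necessary and sufficient conditions for MDT and RDT with timer-dependent data. Theorem~\ref{th:LMI} gives an exact convex test and an explicit controller for MDT. It requires a coercive state cost but not (A2), so the input weights may be arbitrarily singular.

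Several tools are borrowed. The key identity is that of \cite{Briat26}. Passing from the worst case to averages is Wald's minimax principle, used in control in \cite{BP,Miranda}. Sets of Riccati matrices appear in \cite{ZHA}, where the switching is controlled and the value is a minimum. Our convex test combines path dependence \cite{LD} with the Euler approximation of \cite{Blanchini}, and the normalized limit in Lemma~\ref{lem:adv} is modeled on extremal norms \cite{Barabanov}.

Section~\ref{sec:prelim} describes the systems. Section~\ref{sec:main} proves the general theorem, Section~\ref{sec:dwell} treats dwell-times and gives the examples, and Section~\ref{sec:disc} states the limitations.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Schur complements}

Let $\mathbb H^n$ be the Hermitian $n\times n$ matrices, with $\ip AB=\tr(AB)$ and the Frobenius norm. We write $P=P_+-P_-$ for the decomposition into positive and negative parts, and $[0,Q]=\{P:0\preceq P\preceq Q\}$. Put
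\[
E=\begin{bmatrix}I_n&0\end{bmatrix},\qquad E_\bot=\begin{bmatrix}0&I_m\end{bmatrix},\qquad \Gamma_K=\begin{bmatrix}I_n\\K\end{bmatrix},\qquad X_1=EXE^*\quad(X\in\mathbb H^{n+m}).
\]
A \emph{corner} is a nonempty closed convex set $\cQ$ of positive semidefinite matrices such that $[0,Q]\subseteq\cQ$ whenever $Q\in\cQ$. Its support function is $h_\cQ(Y)=\sup_{Q\in\cQ}\ip QY$.

Let $\cL=\bigl[\begin{smallmatrix}\cL_1&\cL_2\\\cL_2^*&\cL_3\end{smallmatrix}\bigr]\in\mathbb H^{n+m}$ satisfy $\cL_3\succeq0$ and the \emph{range condition} $\operatorname{Im}\cL_2^*\subseteq\operatorname{Im}\cL_3$. Set $S(\cL)=\cL_1-\cL_2\cL_3^\dagger\cL_2^*$ and $K(\cL)=-\cL_3^\dagger\cL_2^*$. Then
\begin{equation}\label{eq:schur}
\cL-E^*S(\cL)E=\begin{bmatrix}-K(\cL)&I\end{bmatrix}^*\cL_3\begin{bmatrix}-K(\cL)&I\end{bmatrix}\succeq0 .
\end{equation}
Hence $S(\cL)\preceq\Gamma_K^*\cL\Gamma_K$ for every $K$, with equality for $K=K(\cL)$.

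\subsection{Dynamical systems}

A \emph{jump sequence} $\sigma=(t_k,i_k)_k$ consists of finitely or infinitely many times $0<t_1<t_2<\cdots$ with no finite accumulation point, each carrying a mode label $i_k$ from an arbitrary set. We fix a nonempty family $\cS$ of such sequences. Let $\cS(\sigma,t)$ and $\cS[\sigma,t]$ be the sets of members of $\cS$ that agree with $\sigma$ on $[0,t)$ and on $[0,t]$, respectively. Both are called \emph{cells at time $t$}. They describe what is known just before and just after it is revealed whether a jump occurs at $t$.

Along each $\sigma$ we are given linear maps $\cF(t,\cdot),\cJ(t_k,\cdot):\mathbb H^{n+m}\to\mathbb H^n$ and weights $Z(t),\Zd(t_k)$. The data are measurable in $t$, and their values at time $t$ are the same throughout $\cS[\sigma,t]$. This includes mode-dependent dynamics. We omit $\sigma$ and the time from the notation when they are clear.

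A \emph{trajectory} is a locally integrable $X(\cdot)\succeq0$ such that $X_1$ is left-continuous, is absolutely continuous between jumps, and satisfies
\[
\dot X_1(t)=\cF(t,X(t))\quad\text{a.e.},\qquad X_1(t_k^+)=\cJ(t_k,X(t_k)).
\]
The other blocks of $X$ are the inputs. Trajectories that agree a.e.\ and at the jump times are identified. The cost on $[s,t)$ is
\[
J_{s,t}(X)=\int_s^t\ip{Z}{X}+\sum_{s\le t_k<t}\ip{\Zd(t_k)}{X(t_k)} .
\]
Assumption (A1) holds throughout. The other two are invoked where needed.

\medskip\noindent\textbf{(A1) Boundedness and positivity.} The data are uniformly bounded, $Z,\Zd\succeq0$, and $\cJ(X)\succeq0$ for $X\succeq0$. Moreover $\ip P{\cF(X)}\ge0$ whenever $P\succeq0$, $X\succeq0$ and $\ip P{X_1}=0$.

\medskip\noindent\textbf{(A2) Bounded gains.} For each $b>0$ there is $\kappa_b$ such that, for all $P\in[0,bI]$, all sequences and all times, the matrices $\cL=\cF^*(P)+Z$ and $\cL=\cJ^*(P)+\Zd$ satisfy the range condition and $\|K(\cL)\|\le\kappa_b$.

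\medskip\noindent\textbf{(C) Coercivity.} There is $\delta>0$ such that $Z\succeq\delta E^*E$ everywhere.

\medskip
The condition on $\cF$ is cross-positivity \cite{SV}, the infinitesimal form of cone invariance. It holds for the moment equations of linear It\^o systems. It implies $\cF(X)\succeq0$ when $X\succeq0$ and $X_1=0$, and therefore $\cL_3\succeq0$ in (A2). Assumption (A2) holds if each of the flow and the jumps either has a uniformly positive definite input weight or involves no input.

\begin{remark}
Assumption (A2) follows from (H3) of \cite{Briat26} together with the range condition, and the latter cannot simply be omitted. For $n=m=1$, no jumps, $\cF(X)=-X_1+2\operatorname{Re}X_{21}$ and $Z=E^*E$, the I-GRE of \cite{Briat26} requires both $P=0$ and $\dot P-P+1=0$. Assumption (C) is the form of (H2) used in the proofs there.
\end{remark}

\begin{lemma}[Positivity]\label{lem:pos}
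Let $K(\cdot)$ be bounded and measurable. If $\Delta(s)\succeq0$, $\dot\Delta\succeq\cF(\Gamma_K\Delta\Gamma_K^*)$ between jumps and $\Delta(t_k^+)\succeq\cJ(\Gamma_K\Delta(t_k)\Gamma_K^*)$, then $\Delta(t)\succeq0$ for $t\ge s$. In particular, the feedback $X=\Gamma_KX_1\Gamma_K^*$ defines a trajectory from every $X_1(s)\succeq0$.
\end{lemma}

\begin{proof}
Jumps preserve positivity. Between jumps, (A1) gives $\ip{\Delta_-}{\cF(\Gamma_K\Delta_+\Gamma_K^*)}\ge0$. Hence $\frac12\frac{d}{dt}\|\Delta_-\|^2=-\ip{\Delta_-}{\dot\Delta}\le C\|\Delta_-\|^2$, and $\Delta_-$ stays zero.
\end{proof}

\subsection{The I-GRE and the key identity}

Along a given sequence, the I-GRE is
\begin{equation}\label{eq:GRE}
-\dot P=S\bigl(\cF^*(P)+Z\bigr),\qquad P(t_k)=S\bigl(\cJ^*(P(t_k^+))+\Zd\bigr).
\end{equation}
Its \emph{gains} are the corresponding matrices $K(\cL)$.

\begin{lemma}[Riccati map]\label{lem:Ric}
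Assume \textup{(A2)}. For $s\le t$ and $Q\succeq0$, equation \eqref{eq:GRE}, with the jumps in $[s,t)$, has a unique positive semidefinite solution with $P(t)=Q$. Write $P(s)=\Phi^\sigma_{s,t}(Q)$. Every trajectory satisfies
\begin{equation}\label{eq:key}
J_{s,t}(X)+\ip Q{X_1(t)}\ge\ip{\Phi^\sigma_{s,t}(Q)}{X_1(s)},
\end{equation}
with equality when the gains of $P$ are used. The map $\Phi^\sigma_{s,t}$ is continuous, monotone and concave.
\end{lemma}

\begin{proof}
\textbf{Existence.} Let $\mathcal R(P)=S(\cF^*(P)+Z)$. If $K'$ is the gain of $P'$, then \eqref{eq:schur} gives $\mathcal R(P)-\mathcal R(P')\preceq\Gamma_{K'}^*\cF^*(P-P')\Gamma_{K'}$. By symmetry, $\mathcal R$ is Lipschitz on each $[0,bI]$. So is the jump map.

Solve $\dot P=\mathcal R(P_+)$ in reversed time. With $K$ the gain of $P_+$ and $X=\Gamma_KP_-\Gamma_K^*$,
\[
\tfrac12\tfrac{d}{dt}\|P_-\|^2=-\ip{P_-}{\mathcal R(P_+)}=-\ip ZX-\ip{P_+}{\cF(X)}\le0 .
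\]
Thus $P\succeq0$. There is no finite escape, because $S(\cL)\preceq\cL_1$ gives $\tr\mathcal R(P)\le C(1+\tr P)$.

\textbf{Key identity.} Differentiate $\ip P{X_1}$ and add its jumps, as in \cite[Prop.~3.1]{Briat26}. The difference between the two sides of \eqref{eq:key} equals
\begin{equation}\label{eq:res}
\int_s^t\ip{E^*\dot PE+\cF^*(P)+Z}{X}+\sum_{s\le t_k<t}\ip{\cJ^*(P(t_k^+))+\Zd-E^*P(t_k)E}{X(t_k)} .
\end{equation}
By \eqref{eq:schur}, each term is nonnegative and vanishes for the gains of $P$. So $\ip{\Phi^\sigma_{s,t}(Q)}Y$ is a minimum of increasing affine functions of $Q$, which gives monotonicity and concavity. Continuity follows from the Lipschitz bounds.
\end{proof}

We say that $X$ \emph{follows} $P$ when \eqref{eq:res} vanishes. If the input weights are positive definite, this means exactly that $X=\Gamma_KX_1\Gamma_K^*$ with the gains of $P$.

\section{Causal Linear-Cost Optimal Control}\label{sec:main}

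We first define the causal problem, then the two objects that replace the Riccati solution, and finally prove that they determine the optimal cost.

\subsection{Policies and worst-case cost}

Let $\cB$ be a cell at time $t$ and let $Y\succeq0$. A \emph{causal policy} is a family $(X^\sigma)_{\sigma\in\cB}$ of trajectories on $[t,\infty)$ with $X_1^\sigma(t)=Y$, such that sequences that agree on $[0,s]$ have the same trajectory on $[t,s]$. No regularity in $\sigma$ is required. The optimal worst-case cost is
\[
W(t,\cB,Y)=\inf_{\text{causal policies}}\ \sup_{\sigma\in\cB}J_{t,\infty}(X^\sigma).
\]
For $s>t$, both $J_{t,s}(X^\sigma)$ and $X_1^\sigma(s)$ are constant on $\cS(\sigma,s)\subseteq\cB$, the latter by left continuity. Every causal policy therefore satisfies
\begin{equation}\label{eq:DP}
\sup_{\sigma'\in\cB}J_{t,\infty}(X^{\sigma'})\ge J_{t,s}(X^\sigma)+W\bigl(s,\cS(\sigma,s),X_1^\sigma(s)\bigr).
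\end{equation}
A policy is \emph{optimal after every history} if
\begin{equation}\label{eq:perfect}
J_{s,\infty}(X^\sigma)\le W\bigl(s,\cS[\sigma,s],X_1^\sigma(s)\bigr)\quad\text{for all }\sigma\in\cB
\end{equation}
holds for all $s\ge t$. Taking $s=t$ shows that such a policy attains $W(t,\cB,Y)$.

\subsection{Riccati tubes and the averaged I-GRE}

Assumption (A2) is in force for the rest of this section.

\begin{definition}[Riccati tube]
A \emph{tube} is a family of corners $\cP_\sigma(t)$, constant in $\sigma$ on each cell $\cS(\sigma,t)$, such that
\[
\Phi^\sigma_{s,t}\bigl(\cP_\sigma(t)\bigr)\subseteq\cP_\sigma(s)\qquad(\sigma\in\cS,\ 0\le s\le t).
\]
The whole cone is a tube, and intersections of tubes are tubes. Hence there is a least tube $\cP^\star$.
\end{definition}

\begin{lemma}[Tube of lower bounds]\label{lem:V}
The following sets form a tube:
\[
\cV_\sigma(t)=\{P\succeq0:\ \ip PY\le W(t,\cS(\sigma,t),Y)\text{ for all }Y\succeq0\}.
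\]
\end{lemma}

\begin{proof}
They are corners and depend only on the cell. Let $P\in\cV_\sigma(t)$ and $s<t$. By \eqref{eq:DP} and \eqref{eq:key}, every policy on $\cS(\sigma,s)$ from $Y$ has worst-case cost at least $J_{s,t}(X^\sigma)+\ip P{X_1^\sigma(t)}\ge\ip{\Phi^\sigma_{s,t}(P)}Y$.
\end{proof}

A \emph{law} is a finitely supported probability measure $\mu$ on a cell $\cB$ at time $t$. For $T>t$, choose a grid $t=s_0<\dots<s_p=T$ that contains every jump time in $(t,T)$ of the sequences in the support. For $\sigma$ in the support, define the \emph{averaged I-GRE}
\begin{equation}\label{eq:avg}
P_\sigma(T)=0,\qquad P_\sigma(s_j)=\mathbb E_\mu\Bigl[\Phi^{\sigma'}_{s_j,s_{j+1}}\bigl(P_{\sigma'}(s_{j+1})\bigr)\Bigm|\sigma'\in\cS(\sigma,s_j)\Bigr].
\end{equation}
The matrix $P^{\mu,T}:=P_\sigma(t)$ does not depend on $\sigma$.

\begin{lemma}[Averaged cost]\label{lem:avg}
We have $\ip{P^{\mu,T}}Y=\min\mathbb E_\mu J_{t,T}(X^\sigma)$, the minimum being over causal policies on $\cB$. In particular, $P^{\mu,T}$ is independent of the grid and nondecreasing in $T$. For every tube, $P_\sigma(s_j)\in\cP_\sigma(s_j)$.
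\end{lemma}

\begin{proof}
The state $X_1^\sigma(s_j)$ depends only on the jumps before $s_j$. Averaging \eqref{eq:key} therefore gives
\[
\mathbb E_\mu\bigl[J_{s_j,s_{j+1}}(X^\sigma)+\ip{P_\sigma(s_{j+1})}{X_1^\sigma(s_{j+1})}\bigr]\ge\mathbb E_\mu\ip{P_\sigma(s_j)}{X_1^\sigma(s_j)} .
\]
Summing over $j$ gives the lower bound.

Equality holds if on $[s_j,s_{j+1})$ we use the gains of the I-GRE solution ending at $P_\sigma(s_{j+1})$. These gains are causal on the support, because two sequences in it that agree on $[0,s_j]$ also agree on $[0,s_{j+1})$. For a general $\sigma\in\cB$, use at time $s$ the gain of a sequence in the support that agrees with $\sigma$ on $[0,s]$. Use the zero gain if there is none, or if $s\ge T$.

The last claim follows by backward induction from invariance and convexity.
\end{proof}

\subsection{Equivalence and optimal cost}

The main theorem says that these lower bounds exhaust the causal cost.

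\begin{theorem}[Necessary and sufficient causal condition]\label{th:main}
Assume \textup{(A1)} and \textup{(A2)}, and let $b>0$. The following are equivalent:
\begin{enumerate}[\upshape(a)]
\item $W(t,\cB,Y)\le b\tr Y$ for all $t$, all cells $\cB$ at time $t$ and all $Y\succeq0$.
\item There is a tube contained in $[0,bI]$.
\item $P^{\mu,T}\preceq bI$ for all cells, all laws on them and all $T$.
\end{enumerate}
When they hold:
\begin{enumerate}[\upshape(i)]
\item For every cell, $W(t,\cB,Y)=\sup_{\mu,T}\ip{P^{\mu,T}}Y$, with $\mu$ ranging over the laws on $\cB$. Moreover,
\[
W(t,\cS(\sigma,t),Y)=\max_{P\in\cP^\star_\sigma(t)}\ip PY .
\]
\item From every cell and every $Y\succeq0$ there is a causal policy that is optimal after every history and satisfies $\tr X\le(1+\kappa_b^2)\tr X_1$ a.e.\ and at the jumps.
\item Under \textup{(C)}, $\sup_\mu\ip{P^{\mu,T}}Y\ge(1-e^{-\delta(T-t)/b})\,W(t,\cB,Y)$.
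\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:V} gives (a)$\Rightarrow$(b), and Lemma~\ref{lem:avg} gives (b)$\Rightarrow$(c). Assume (c). Fix $t,\cB,Y$ and put $w=\sup_{\mu,T}\ip{P^{\mu,T}}Y\le b\tr Y$.

\textbf{Step 1: A compact set of policies.} Let $\Pi$ be the set of causal policies that satisfy the trace bound in (ii). It is nonempty and convex. Along a fixed $\sigma$, give trajectories the weak $L^2$ topology on bounded intervals and the usual topology for the jump values. Then $J_{s,T}(X)$ for $T<\infty$ and
\[
X_1(s)=Y+\int_t^s\cF(X)+\sum_{t\le t_k<s}\bigl(\cJ(X(t_k))-EX(t_k)E^*\bigr)
\]
are continuous affine functions of $X$. The trajectories that satisfy the trace bound form a closed convex set. By Gronwall's inequality this set is bounded on each bounded interval, so it is compact. Causality is a closed condition in the product over $\sigma\in\cB$. Thus $\Pi$ is compact by Tychonoff's theorem.

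The minimizing policy of Lemma~\ref{lem:avg} belongs to $\Pi$. Indeed, at a time $s\in(s_j,s_{j+1})$, the I-GRE solution that defines its gains equals $P^{\mu',T}$ for the law $\mu'=\mu(\,\cdot\mid\cS(\sigma,s))$ at time $s$. By (c), this solution and its right limits lie in $[0,bI]$, so the gains are bounded by $\kappa_b$.

\textbf{Step 2: Minimax.} Let $F\subseteq\cB$ be finite and let $T<\infty$. The image of $\Pi$ under $X\mapsto(J_{t,T}(X^\sigma))_{\sigma\in F}$ is compact and convex. If it missed $(-\infty,w]^F$, strict separation would give a law $\mu$ on $F$ with $\min_\Pi\mathbb E_\mu J_{t,T}>w$. By Step~1 this minimum is $\ip{P^{\mu,T}}Y\le w$, a contradiction.

The closed sets $\{X\in\Pi:J_{t,T}(X^\sigma)\le w\}$, indexed by $(\sigma,T)$, therefore have the finite intersection property. A policy in their intersection has worst-case cost at most $w$. Lemma~\ref{lem:avg} gives $W\ge w$, so $W=w$ and the infimum is attained in $\Pi$. This proves (a) and the first formula in (i). For $\cB=\cS(\sigma,t)$, Lemmas~\ref{lem:avg} and~\ref{lem:V} give
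\[
w\le h_{\cP^\star_\sigma(t)}(Y)\le h_{\cV_\sigma(t)}(Y)\le W(t,\cB,Y),
\]
which proves the second formula.

\textbf{Step 3: Optimality after every history.} Let $\Pi_s\subseteq\Pi$ be the set defined by \eqref{eq:perfect} at time $s$. It is closed, because $J_{s,\infty}$ is lower semicontinuous and $W$ is continuous in $Y$ by (i).

Take $s_1<\dots<s_p$ and any policy in $\Pi$. For $j=1,\dots,p$ in turn, replace its continuation on each cell $\cS[\sigma,s_j]$ by the optimal policy of Step~2. The result stays in $\Pi$. A replacement at $s_j$ changes no earlier state and does not increase the worst-case cost on any earlier cell. So the final policy lies in every $\Pi_{s_j}$. Compactness gives $\bigcap_s\Pi_s\ne\emptyset$, which is (ii).

\textbf{Step 4: Rate.} We use a standard argument from predictive control \cite{RA}. Fix $\mu$ and $T'>T$, and put $v=\ip{P^{\mu,T'}}Y$. Let $y(s)=\mathbb E_\mu J_{t,s}$ for the minimizing policy with horizon $T$. Switching to optimal policies at time $s$ gives, for a.e.\ $s$,
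\[
v\le y(s)+b\,\mathbb E_\mu\tr X_1(s)\le y(s)+(b/\delta)\dot y(s).
\]
The jumps of $y$ are nonnegative, so $e^{\delta s/b}(v-y(s))$ is nonincreasing. Hence $\ip{P^{\mu,T}}Y=y(T)\ge(1-e^{-\delta(T-t)/b})v$. Take the supremum over $\mu$ and $T'$.
\end{proof}

For a single sequence we recover the existence, uniqueness, convergence and optimality statements of \cite[Thm.~3.12]{Briat26}. Condition (a) is the uniform cost bound that is drawn there from stabilizability.

\begin{corollary}[Known jump sequence]\label{cor:single}
Let $\cS=\{\sigma\}$ and assume \textup{(A1)}, \textup{(A2)} and \textup{(a)}. Then $P_T(t)=\Phi^\sigma_{t,T}(0)$ increases to a solution $P_\infty$ of the I-GRE, $\cP^\star_\sigma(t)=[0,P_\infty(t)]$, and the optimal cost is $\ip{P_\infty(t)}Y$. Under \textup{(C)}, $P_\infty$ is the only bounded positive semidefinite solution, and $P_T(t)\succeq(1-e^{-\delta(T-t)/b})P_\infty(t)$.
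\end{corollary}

\begin{proof}
The limit exists by (c) and solves \eqref{eq:GRE} by continuity of $\Phi$. The intervals $[0,P_\infty(t)]$ form a tube, and they lie in every tube by Lemma~\ref{lem:avg}. The cost and the rate follow from (i) and (iii). Any other bounded solution $\tilde P\succeq0$ also defines a tube, so $\tilde P\succeq P_\infty$. Under (C), an optimal trajectory has $\liminf\tr X_1=0$, and \eqref{eq:key} then gives $\tilde P\preceq P_\infty$.
\end{proof}

\section{Dwell-Time Conditions}\label{sec:dwell}

In this section there are no mode labels, the jump data are constant, and the flow data depend only on the timer $\tau=t-t_k$ for $t\in(t_k,t_{k+1}]$, with $t_0=0$. Fix $\Tm>0$. Under (A2), let $\Phi_{\tau,\tau'}$ be the Riccati map between two timer values with no jump, and let
\[
\Psi(Q)=S\bigl(\cJ^*(\Phi_{0,\Tm}(Q))+\Zd\bigr)
\]
be the map across one jump and the following $\Tm$ units of time.

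\subsection{Minimum dwell-time}

In the \emph{MDT setting}, $\cS$ consists of all finite and infinite sequences with $t_{k+1}-t_k\ge\Tm$ for $k\ge0$. As in \cite{Briat26}, the flow data take constant values $\cF_\infty,Z_\infty$ for $\tau\ge\Tm$. Put $e_k=t_k+\Tm$. We call $[t_k,e_k)$ a \emph{window} and $[e_k,t_{k+1})$ a \emph{tail}, with $t_{k+1}=\infty$ after a last jump.

A cell $\cS(\sigma,t)$ with timer at least $\Tm$ is called \emph{free}. All free cells pose the same problem up to a time shift, and we denote its value by $V(Y)$. Under (A2), put $\Theta_r=\Phi_{\Tm,\Tm+r}$ and let $\cQ^\star$ be the least corner such that
\begin{equation}\label{eq:inv}
\Psi(\cQ)\subseteq\cQ,\qquad\Theta_r(\cQ)\subseteq\cQ\quad(r\ge0).
\end{equation}
We call $Q\in\cQ^\star$ \emph{active at $Y$} if $\ip QY=h_{\cQ^\star}(Y)$.

\begin{theorem}[Necessary and sufficient causal condition: MDT]\label{th:MDT}
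In the MDT setting, assume \textup{(A1)} and \textup{(A2)}. Then $V(I)<\infty$ if and only if $\cQ^\star$ is bounded, and this holds if and only if Theorem~\ref{th:main}\textup{(a)} holds for some $b$. In that case
\[
V(Y)=\max_{Q\in\cQ^\star}\ip QY,\qquad W(0,\cS,Y)=\max_{Q\in\cQ^\star}\ip{\Phi_{0,\Tm}(Q)}Y .
\]
Moreover, a causal policy started at time $0$ is optimal after every history if and only if, along every sequence:
\begin{enumerate}[\upshape(P1)]
\item On each window, $X$ follows the I-GRE solution ending at some $Q_k\in\cQ^\star$ that is active at $X_1(e_k)$.
\item At almost every time $s$ in a tail, $\ip{\cF_\infty^*(Q)+Z_\infty}{X(s)}\le0$ for some, equivalently every, $Q$ active at $X_1(s)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Equivalence.} On free cells, the tube of Lemma~\ref{lem:V} is a single corner $\cV$. Its invariance along sequences with and without a jump shows that it satisfies \eqref{eq:inv}. Hence $\cQ^\star\subseteq\cV$, so $h_{\cQ^\star}\le V$. In particular, $\cQ^\star$ is bounded if $V(I)<\infty$.

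Conversely, let $\cQ^\star$ be bounded. Define $\cP(\tau)=\cQ^\star$ for $\tau\ge\Tm$, and
\begin{equation}\label{eq:tube}
\cP(\tau)=\bigcup_{Q\in\cQ^\star}[0,\Phi_{\tau,\Tm}(Q)]\qquad(\tau<\Tm).
\end{equation}
These sets are compact and uniformly bounded, and they are convex because $\Phi$ is concave. By monotonicity and \eqref{eq:inv} they form a tube. Theorem~\ref{th:main} gives (a) and $V\le h_{\cQ^\star}$. Finally, (a) implies $V(I)<\infty$.

\textbf{Values.} We claim that
\begin{equation}\label{eq:values}
W(s,\cS[\sigma,s],Y)=
\begin{cases}
\max_{Q\in\cQ^\star}\ip{\Phi^\sigma_{s,e_k}(Q)}Y,&s\in[t_k,e_k),\\
V(Y),&s\text{ in a tail}.
\end{cases}
\end{equation}
In a window, the lower bound follows from \eqref{eq:DP} and \eqref{eq:key}. All sequences in the cell agree on $[0,e_k)$, so for $T>e_k$ Lemma~\ref{lem:avg} gives $P^{\mu,T}=\Phi^\sigma_{s,e_k}(Q)$ with $Q\in\cQ^\star$. Theorem~\ref{th:main}(i) gives the upper bound.

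In a tail, the cell is contained in a free cell, so its value is at most $V(Y)$. By \eqref{eq:DP} and \eqref{eq:key} it is at least $\ip{\Theta_r(Q)}Y$ for $Q\in\cQ^\star$, and we let $r\downarrow0$. The case $s=0$ of \eqref{eq:values} is the formula for $W(0,\cS,Y)$.

\textbf{Meaning of (P2).} On a tail, $v(s)=V(X_1(s))$ is locally absolutely continuous. If $Q$ is active at $X_1(s)$, then $v-\ip Q{X_1}$ has a minimum at $s$. So at almost every $s$ we have $\dot v=\ip Q{\cF_\infty(X)}$ for every active $Q$. Thus (P2) is equivalent to
\begin{equation}\label{eq:diss}
J_{s,s'}(X)+V(X_1(s'))\le V(X_1(s))\qquad(e_k\le s\le s'\le t_{k+1},\ s'<\infty).
\end{equation}

\textbf{Necessity.} For a policy that is optimal after every history, \eqref{eq:diss} follows from \eqref{eq:DP} and \eqref{eq:values}. Let $Q_k$ attain the maximum in \eqref{eq:values} for $s=t_k$ and $Y=X_1(t_k)$. Then
\[
\ip{\Phi^\sigma_{t_k,e_k}(Q_k)}Y\ge J_{t_k,e_k}+V(X_1(e_k))\ge J_{t_k,e_k}+\ip{Q_k}{X_1(e_k)}\ge\ip{\Phi^\sigma_{t_k,e_k}(Q_k)}Y .
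\]
All three inequalities are equalities, which gives (P1).

\textbf{Sufficiency.} By (P1), for $s\in[t_k,e_k)$,
\[
J_{s,e_k}(X)+V(X_1(e_k))=\ip{\Phi^\sigma_{s,e_k}(Q_k)}{X_1(s)}\le W(s,\cS[\sigma,s],X_1(s)).
\]
For $s=t_k$ with $k\ge1$, the right side is at most $V(X_1(t_k))$. Adding these inequalities and \eqref{eq:diss} over successive windows and tails, and using $V\ge0$, gives \eqref{eq:perfect}.
\end{proof}

\begin{remark}
The sufficient condition of \cite[Thm.~3.19]{Briat26} asks for one matrix $Q\succeq0$ with $\Psi(Q)=Q$ and $\cF_\infty^*(Q)+Z_\infty\preceq0$. It implies that $[0,Q]$ satisfies \eqref{eq:inv}. By (A1) it also forces the input block of $Z_\infty$ to vanish. Condition (P2) imposes that inequality only in the direction of the trajectory.
\end{remark}

\subsection{Range dwell-time}

Let $\cS$ now consist of the infinite sequences with $\Tm\le t_{k+1}-t_k\le T_{\max}<\infty$. The data need not be constant after $\Tm$.

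\begin{theorem}[Necessary and sufficient causal condition: RDT]\label{th:RDT}
Assume \textup{(A1)} and \textup{(A2)}. Let $\cQ^\star(\theta)$ be the least family of corners such that
\[
\Phi_{\theta,\theta'}(\cQ(\theta'))\subseteq\cQ(\theta),\qquad\Psi(\cQ(\Tm))\subseteq\cQ(\theta)\qquad(\Tm\le\theta\le\theta'\le T_{\max}).
\]
Theorem~\ref{th:main}\textup{(a)} holds for some $b$ if and only if this family is uniformly bounded. In that case $W(0,\cS,Y)=\max_{Q\in\cQ^\star(\Tm)}\ip{\Phi_{0,\Tm}(Q)}Y$.
\end{theorem}

\begin{proof}
The corners of Lemma~\ref{lem:V} depend only on the timer and satisfy both inclusions, so they contain $\cQ^\star(\theta)$. This gives necessity and, by invariance on the first window, the lower bound on $W$. Conversely, extend the family to $\tau<\Tm$ by \eqref{eq:tube}, with $\cQ^\star(\Tm)$ in place of $\cQ^\star$. The result is a bounded tube, and Theorem~\ref{th:main} gives sufficiency and the upper bound.
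\end{proof}

\subsection{Convex conditions for minimum dwell-time}

We return to the MDT setting and no longer assume (A2). The test below is indexed by binary words. The letter $0$ stands for a time $1/\nu$ spent in a tail, and the letter $1$ for a jump followed by its window.

Fix integers $\nu\ge2$ and $N\ge1$. Give the letters $0$ and $1$ the weights $1/\nu$ and $1$, and let $|w|$ be the total weight of a word $w$. A word is \emph{inner} if $|w|<N$. A \emph{leaf} is a word that is not inner and is obtained by appending one letter to an inner word. The empty word is $\emptyset$. Counting runs of zeros shows that there are at most $N(\nu N)^N$ inner words.

\begin{definition}[Certificate]
A \emph{certificate of order $(\nu,N)$} assigns $Y_w\succ0$ and $c_w\ge0$ to each inner word and each leaf. To each inner word it also assigns $U_w,D_w\succeq0$ with $EU_wE^*=ED_wE^*=Y_w$, and a bounded measurable $X^w(\cdot)\succeq0$ on $[0,\Tm]$ with $X_1^w\succ0$ absolutely continuous. For inner words we require
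\begin{gather}
\cF_\infty(U_w)\preceq\nu(Y_{w0}-Y_w),\qquad\ip{Z_\infty}{U_w}\le\nu(c_w-c_{w0}),\label{eq:L1}\\
\cJ(D_w)\preceq X_1^w(0),\qquad\cF(\tau,X^w)\preceq\dot X_1^w\ \text{a.e.},\qquad X_1^w(\Tm)\preceq Y_{w1},\label{eq:L2}\\
\ip{\Zd}{D_w}+\int_0^{\Tm}\ip Z{X^w}\le c_w-c_{w1},\label{eq:L3}
\end{gather}
and for leaves we require
\begin{equation}\label{eq:L4}
Y_w\preceq Y_\emptyset/\nu,\qquad c_w\ge c_\emptyset/\nu .
\end{equation}
\end{definition}

These conditions are LMIs and differential LMIs, jointly linear in all the variables.

\begin{theorem}[Exact convex test: MDT]\label{th:LMI}
In the MDT setting, assume \textup{(A1)} and \textup{(C)}. The following are equivalent:
\begin{enumerate}[\upshape(a)]
\item $V(I)<\infty$.
\item Some causal policy on a free cell, started from $I$, has $X_1^\sigma(t)\to0$ for each $\sigma$, not necessarily uniformly.
\item There is a certificate of some order.
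\end{enumerate}
Each certificate yields a bounded causal gain under which $X_1$ decays exponentially, uniformly in $\sigma$, with cost at most $c_\emptyset$ from every $Y\preceq Y_\emptyset$ on a free cell. When \textup{(a)--(c)} hold,
\begin{equation}\label{eq:inf}
V(Y)=\inf\{c_\emptyset:\ \text{certificates with }Y\preceq Y_\emptyset\}.
\end{equation}
If \textup{(A2)} also holds, there is a constant $C$, depending on the system, with the following property. For $\nu\ge C$, $N\ge C\log\nu$ and $Y\ne0$, some certificate of order $(\nu,N)$ has $Y\preceq Y_\emptyset$ and $c_\emptyset\le V(Y)+C\tr Y/\nu$.
\end{theorem}

Under (A2), accuracy $\epsilon\tr Y$ is thus reached with $\exp(O(\log^2(1/\epsilon)))$ words. The cost $W(0,\cS,Y)$ is the infimum of $J_{0,\Tm}(X)+V(X_1(\Tm))$, which adds one more linear differential constraint. The proof needs a lemma that removes both the uniformity in $\sigma$ and assumption (A2).

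\begin{lemma}[Uniformity and regularization]\label{lem:adv}
In the MDT setting, let $V^\varepsilon$ be the value of a free cell for the weights $Z+\varepsilon I$ and $\Zd+\varepsilon I$, where $0<\varepsilon\le1$. Suppose that some causal policy on a free cell, started from $I$, has $X_1^\sigma\to0$ or $\int\tr X_1^\sigma<\infty$ for each $\sigma$. Then $V^\varepsilon(I)<\infty$. If \textup{(C)} holds, then also $V^\varepsilon(Y)\downarrow V(Y)$ as $\varepsilon\downarrow0$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Two inequalities.} Fix $\varepsilon$ and use the regularized weights, which satisfy (A2). For $T\le\infty$, let $V_T$ and $V_T^\jp\le V_T$ be the causal values over a horizon of length $T$ on a free cell and on a \emph{jump cell} $\cS[\sigma,t_k]$, $k\ge1$, respectively. Put $m_T=V_T(I)$.

For $T<\infty$, Theorem~\ref{th:main} applies after all data are set to zero beyond the horizon, because the number of jumps is bounded. So both values are suprema of functions $\ip PY$ with $P\succeq0$ and $\tr P\le m_T$. They are $m_T$-Lipschitz and at most $m_T\tr Y$. By Theorem~\ref{th:MDT}, the same holds for $T=\infty$ once $m_\infty<\infty$.

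Take a causal policy on a free cell or a jump cell at time $t$. Put $(F_T,e)=(V_T,t)$ in the first case and $(F_T,e)=(V_T^\jp,t+\Tm)$ in the second. Let $X^0$ be its trajectory along the sequence with no further jump, and let $R>e$. Following $X^0$ until the next jump or until $R$, and then continuing almost optimally, gives
\begin{equation}\label{eq:cycle}
F_T(X_1^0(t))\le\max\Bigl\{J_{t,R}(X^0)+V_T(X_1^0(R)),\ \max_{e\le\theta\le R}\bigl[J_{t,\theta}(X^0)+V_T^\jp(X_1^0(\theta))\bigr]\Bigr\}.
\end{equation}
Similarly, switching to the zero gain from a time $s\in(t_k,e_k)$ until $e_k$ gives, for any trajectory,
\begin{equation}\label{eq:window}
V_T^\jp(X_1(t_k))\le J_{t_k,s}(X)+C(1+m_T)\tr X_1(s),
\end{equation}
with $C$ independent of $T$ and $\varepsilon$.

\textbf{Step 2: Finiteness.} Suppose first that $m_T$ is bounded for $T<\infty$. Then the matrices $P^{\mu,T}$ are bounded for laws on free cells. On cells with timer $\tau<\Tm$ they are, for large horizons, images of these under $\Phi_{\tau,\Tm}$. So Theorem~\ref{th:main}(c) holds and $V^\varepsilon(I)<\infty$.

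Suppose instead that $m_T\to\infty$. Put $v=\limsup V_T/m_T$ and $v^\jp=\limsup V_T^\jp/m_T$. Then $v(I)=1$ and $v(Y)\le\tr Y$. Apply \eqref{eq:cycle} to the given policy, with $R$ chosen so that $\tr X_1^0(R)<1$, and divide by $m_T$. The normalized functions are $1$-Lipschitz and $X_1^0([e,R])$ is compact. Letting $T\to\infty$, we find $\theta\in[e,R]$ with $v^\jp(X_1^0(\theta))\ge1$.

Place a jump at $\theta$. By causality, the state before this jump is $X_1^0(\theta)$. Repeat the argument on the new jump cell, and so on. This builds an infinite sequence in $\cS$ along which $v^\jp(X_1(t_k))\ge1$ at every new jump. Dividing \eqref{eq:window} by $m_T$ then gives $\tr X_1\ge1/C$ inside all these windows, contrary to the hypothesis.

\textbf{Step 3: Regularization.} As $\varepsilon\downarrow0$, the infinite-horizon values on free cells and jump cells decrease to limits $\bar V\ge V$ and $\bar V^\jp$. They have a common Lipschitz constant, so the convergence is uniform on compact sets. Trajectories are locally integrable, so \eqref{eq:cycle} and \eqref{eq:window} pass to the limit with the original weights.

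Suppose a policy from $Y$ on a free cell at time $t$ has worst-case cost $\beta<\bar V(Y)$. By (C), $\tr X_1^\sigma$ is integrable for each $\sigma$. Choose $R$ with $\bar V(X_1^0(R))<\bar V(Y)-\beta$. The first term in \eqref{eq:cycle} is then below $\bar V(Y)$, so the second term supplies a jump time. Repeating this on each new jump cell, with the cost already paid added to both sides, gives an infinite sequence along which
\[
J_{t,t_k}(X)+\bar V^\jp(X_1(t_k))\ge\bar V(Y).
\]
Hence $\bar V^\jp(X_1(t_k))\ge\bar V(Y)-\beta>0$ at every new jump. But $J_{t_k,e_k}(X)\to0$ and $\inf_{(t_k,e_k)}\tr X_1\to0$, which contradicts \eqref{eq:window}. Thus $V=\bar V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:LMI}]
\textbf{Step 1: From a certificate to a controller.} Define masses $\xi_w(t)\ge0$ on the inner words, starting with unit mass at $\emptyset$, by the following rules:
\begin{itemize}
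\item During a tail, mass flows from $w$ to $w0$ at rate $\nu\xi_w$.
\item During a window the masses are frozen. At its end, the mass at $w$ moves to $w1$.
\item Mass that arrives at a leaf is divided by $\nu$ and returned to $\emptyset$.
\end{itemize}
Thus $\xi$ solves a linear impulsive equation driven by the observed jumps, and it never vanishes. Let $\bar X$ equal $\sum\xi_wU_w$ on tails, $\sum\xi_wD_w$ at jumps, and $\sum\xi_wX^w(\tau)$ inside windows. Use the causal gain
\[
K=E_\bot\bar XE^*\,\bar X_1^{-1}.
\]
It is bounded, because it is unchanged when $\xi$ is scaled and all the state blocks are uniformly positive definite.

By \eqref{eq:L1}, \eqref{eq:L2} and \eqref{eq:L4}, we have $\dot{\bar X}_1\succeq\cF(\bar X)$ and $\bar X_1(t_k^+)\succeq\cJ(\bar X(t_k))$, and $\bar X_1$ can only increase at the end of a window. The matrix $\bar X-\Gamma_K\bar X_1\Gamma_K^*$ is positive semidefinite with zero state block, so its images under $\cF$ and $\cJ$ are positive semidefinite. Let $X$ be the closed-loop trajectory from $Y\preceq Y_\emptyset$. Lemma~\ref{lem:pos} applied to $\bar X_1-X_1$ gives $X_1\preceq\bar X_1$, and hence $X\preceq\bar X$.

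By \eqref{eq:L1}, \eqref{eq:L3} and \eqref{eq:L4}, the sum $\sum\xi_wc_w$ decreases on each tail and each window by at least the cost of $\bar X$ there. So the cost of $X$ is at most $c_\emptyset$.

Let $\ell(w)$ be the length of $w$, and choose $\rho\in(0,1)$ with $\rho^{\ell(w)}\ge1/\nu$ for every leaf. Then $\sum\xi_w\rho^{\ell(w)}$ decays at rate at least $\nu(1-\rho)$ on tails, and is multiplied by at most $\rho$ over each window. This gives uniform exponential decay. So (c) implies (a), (b) and the inequality $\le$ in \eqref{eq:inf}.

\textbf{Step 2: A strictly decreasing function.} In Steps 2 and 3, assume (A2) and $V(I)<\infty$. All constants depend only on the system. Put $r=1/\nu$.

By Theorem~\ref{th:main}(ii) and \eqref{eq:DP}, from each $Y$ there is a trajectory of type $0$, a tail piece of length $r$, and one of type $1$, a jump with its window, whose cost $J$ and final state $Y'$ satisfy
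\[
J+V(Y')\le V(Y).
\]
Along both, $\|\dot X_1\|\le C\tr X_1$. With (C), this gives a constant $C_1$ such that
\[
r\tr Y\le C_1J\ \text{ and }\ \tr Y'\le\tr Y+C_1J\quad\text{(type 0)},\qquad\tr Y'\le C_1J\quad\text{(type 1)}.
\]
Let $d\in\{r,1\}$ be the weight of the type, and put $g(Y)=2C_1V(Y)+\tr Y$. In both cases,
\[
g(Y')\le g(Y)-d\tr Y .
\]
Both $V$ and $g$ are Lipschitz, and $g$ is comparable to the trace.

\textbf{Step 3: Construction of a certificate.} Let $\hat Y_\emptyset=Y\ne0$. Given $\hat Y_w$, put $y=\tr\hat Y_w>0$. Let $X$ be the trajectory of type $i$ from $\hat Y_w$, with cost $J$ and final state $Y'$. Define
\[
Y_w=\hat Y_w+C_0ryI,\qquad\hat Y_{wi}=Y'+C_2\,rd\,yI,
\]
where $C_0$ and then $C_2$ are chosen large enough below.

For $i=0$, let $M=\nu\int_0^rX$, so that $Y'=\hat Y_w+r\cF_\infty(M)$. Since $\|M_1-\hat Y_w\|=O(ry)$, we have $M_1\preceq Y_w$ for $C_0$ large. Put $U_w=M+E^*(Y_w-M_1)E$. Then
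\[
Y_w+r\cF_\infty(U_w)=Y'+C_0r(\tr Y')I+O(r^2y)\preceq Y_{w0}
\]
for $C_2$ large, and $r\ip{Z_\infty}{U_w}=J+O(r^2y)$.

For $i=1$, add to $X$ the zero-gain solution from $C_0ryI$, with a further $ryI$ added to its state just after the jump. This defines $D_w$ and $X^w$. The zero-gain flow is an invertible positive linear map, so it preserves positive definiteness, and $X_1^w\succ0$. The final state is $Y'+O(ry)\preceq Y_{w1}$ for $C_2$ large, and the cost is $J+O(ry)$.

The matrix inequalities in \eqref{eq:L1} and \eqref{eq:L2} therefore hold. For some $C_3$ and all large $\nu$, the modified cost is at most $J+C_3rdy$ in both cases, and
\[
V(\hat Y_{wi})\le V(\hat Y_w)-J+C_3rdy,\qquad g(\hat Y_{wi})\le g(\hat Y_w)-dy/2 .
\]
Hence $c_w^0=V(\hat Y_w)+4C_3r\,g(\hat Y_w)$ satisfies the scalar inequalities in \eqref{eq:L1} and \eqref{eq:L3}. Also $g(\hat Y_w)\le e^{-a|w|}g(Y)$ for some $a>0$. For $N\ge C\log\nu$ with $C$ large, every leaf thus satisfies $Y_w\preceq C_0r^2(\tr Y)I\preceq Y_\emptyset/\nu$.

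Finally, put $c_w=c_w^0+c_\emptyset^0/(\nu-1)$. This leaves differences unchanged and gives $c_w\ge c_\emptyset/\nu$. We obtain a certificate with $c_\emptyset\le V(Y)+O(r\tr Y)$, which proves the last assertion of the theorem.

\textbf{Step 4: Removal of (A2).} Statement (b) implies the hypothesis of Lemma~\ref{lem:adv}, and so does (a) by (C). Steps 2 and 3 then apply to the regularized weights. A certificate for these weights is also one for the original weights. Thus (c) holds, and the infimum in \eqref{eq:inf} is at most $V^\varepsilon(Y)$ for every $\varepsilon$; for $Y=0$ this follows by scaling a certificate. Let $\varepsilon\downarrow0$.
\end{proof}

\subsection{Examples}

Both examples are in the MDT setting with $\Tm=2\pi$ and $m=1$. They are the moment equations of
\[
\dot x=(-\alpha I+\mathrm i\Omega)x,\qquad x^+=Gx+Hu,\qquad\alpha=10^{-3},
\]
with $Z=E^*E$ and $\Zd=I$. Assumptions (A1), (A2) and (C) hold.

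\paragraph{Convexity cannot be dropped.}
Let $\Omega=\operatorname{diag}(0,1)$ and $x^+=(2(x_1+x_2),u)$. If the next dwell-time $\Delta$ is known, the input $u=-2e^{-\mathrm i\Delta}(x_1+x_2)$ makes $x_1+x_2$ vanish at the next jump. The input $u=0$ then sends the state to zero. So Corollary~\ref{cor:single} holds for every sequence with a common $b$, and the orbit of $0$ under $\Psi$ and the $\Theta_r$ is bounded.

Now take any causal policy from $I$. After each jump, and at time $0$, one of the dwell-times $2\pi$ and $3\pi$ makes the real part of the off-diagonal entry of $X_1$ nonnegative at the next jump. With this choice, the post-jump $(1,1)$ entry grows by a factor of at least $4e^{-6\pi\alpha}>1$ each time. The worst-case cost is infinite, so $\cQ^\star$ is unbounded.

\paragraph{One matrix is not enough.}
Let $\Omega=\operatorname{diag}(0,-1,0,1,2)$, $\gamma=0.55$, and
\[
x_1^+=x_2^+=\gamma(x_3+x_4+x_5),\qquad x_3^+=x_1,\qquad x_4^+=x_2,\qquad x_5^+=u .
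\]
Use $u=-\frac14e^{-2\mathrm i\Delta}x_1$, where $\Delta$ is the dwell-time just ended. For $k\ge1$, the numbers $y_k=x_1(t_k^+)$ satisfy $|y_{k+2}|\le\gamma|1+\zeta-\zeta^2/4|\,|y_k|$ for some $\zeta$ with $|\zeta|=1$. Now
\[
|1+\zeta-\zeta^2/4|^2=\tfrac{41}{16}+\tfrac32\operatorname{Re}\zeta-(\operatorname{Re}\zeta)^2\le\tfrac{25}8<\gamma^{-2}.
\]
The state therefore tends to zero along every sequence, and $\cQ^\star$ is bounded by Theorems~\ref{th:LMI} and~\ref{th:MDT}.

Consider instead a constant gain $u=\sum k_jx_j$ and a constant dwell-time $\Delta\in[2\pi,4\pi)$. Put $z=e^{\mathrm i\Delta}$. The post-jump subspace $\{x_1=x_2,\ x_3=zx_4\}$ is invariant. In the coordinates $(x_1,x_3,z^2x_5)$, the one-period matrix is $e^{-\alpha\Delta}M(z)$, where
\[
M(z)=\begin{bmatrix}0&2\gamma&\gamma\\1&0&0\\k_1z^2+k_2z&(k_3+k_4)z^2&k_5z^2\end{bmatrix}.
\]
Let $\varrho$ be the largest spectral radius of $M(z)$ on $|z|=1$. The maximum principle gives $2(2\gamma)^j=|\tr M(0)^{2j}|\le3\varrho^{2j}$ for all $j\ge1$. Hence $\varrho\ge\sqrt{1.1}>e^{4\pi\alpha}$, and every constant gain is destabilized by some admissible sequence.

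An interval $[0,Q]$ satisfying \eqref{eq:inv} would give, by \eqref{eq:key}, a constant gain with finite cost. So no such interval exists, although the causal problem is solvable. In particular, the policies of \cite[Thm.~3.19]{Briat26} do not suffice. A similar failure of static linear feedback is known for switched systems \cite{BMS}.

\section{Discussion}\label{sec:disc}

Under (A1) and (A2), the Riccati equation still determines the optimal cost when the jumps are unknown, provided that its solutions are averaged over the futures that share a past. For a known sequence the resulting convex set has a largest element. Under a minimum dwell-time it need not have one, but its boundedness is exactly the condition for a finite causal cost.

Without (A2), we determine the cost only in the MDT setting with (C), and we do not claim that it is attained. The certificates contain differential LMIs on $[0,\Tm]$, which must be discretized for computation. Indefinite weights, average costs and games, which \cite{Briat26} also studies, are not treated here.

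\end{document}
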